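# Sharp bounds on the number of projections in deterministic algorithms for nonconvex optimization with Lipschitz Hessian and convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many projections are needed to find an approximate critical point of a nonconvex function on a closed convex set, when the function is bounded below and its Hessian is bounded and Lipschitz continuous. As in the trust region methods of Conn, Gould, Sartenaer and Toint, criticality is measured by the largest decrease of the linearized objective over the feasible points of a unit ball. Methods based on a Generalized Cauchy Point bring this measure below $\epsilon$ in $O(\epsilon^{-2})$ iterations. We propose an accelerated substitute for this point, which requires a bound on the Hessian. We prove that $O(\epsilon^{-7/4})$ projections and evaluations of the function and its gradient then suffice, and $O(\epsilon^{-3/2})$ if the objective is quadratic. The constants depend neither on the set nor on the dimension. Inexact projections of fixed relative accuracy cost one more logarithmic factor. We also prove that, in large dimension, no deterministic algorithm using derivatives of order at most two can improve either number of projections by more than a constant factor. The bounds extend to balls of other radii, and give the known $\epsilon^{-2}$ barrier when the radius is of order $\epsilon$.

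**Keywords :** Nonconvex optimization, convex constraints, trust region method, inexact projection, acceleration, worst-case complexity.

## 1 Introduction

Many algorithms for minimizing a smooth function $f$ over a closed convex set $X\subseteq\mathbf R^n$ descend from the *gradient projection* iteration of Goldstein [9] and of Levitin and Polyak [13],

$$x_{k+1}=P_X(x_k-\lambda_k\nabla f(x_k)), \tag{1.1}$$

in which $P_X$ denotes the Euclidean projection on $X$. Unless $X$ is very simple, the projections make up a large part of their cost.

Trust region methods use (1.1) through the *Generalized Cauchy Point* (GCP). In the class of Toint [18], this point lies on the projected gradient path, and criticality is measured by

$$h(x)=\|P_X(x-\nabla f(x))-x\|. \tag{1.2}$$

To save on projections, Conn, Gould, Sartenaer and Toint [8] introduced a second class, which only solves a linearized problem to a fixed relative accuracy. Its criticality measure is

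$$\max\{\langle\nabla f(x),x-u\rangle \;:\; u\in X,\ \|u-x\|\le t\}, \tag{1.3}$$

with $t=1$. Sartenaer [17] studied the two classes side by side and gave an Armijo-type rule for each. The two measures vanish at the same points and play the same role in the convergence theory. This theory does not say how many projections, exact or inexact, are really needed.

Steps of Cauchy type bring either measure below $\epsilon$ in $O(\epsilon^{-2})$ iterations (see [6], and [12] for the related Frank–Wolfe gap). If the Hessian is Lipschitz continuous, Cartis, Gould and Toint [6], [7] showed that $O(\epsilon^{-3/2})$ evaluations of $f$ and of its first two derivatives suffice for (1.3). This count leaves out the projections spent on the nonconvex constrained subproblems.

Much more is known without constraints. Up to logarithmic factors, $O(\epsilon^{-7/4})$ gradients or Hessian-vector products suffice [1], [3], [4], [11], and the logarithms can be removed [14], [15]. A lower bound with exponent $12/7$ is given in [5], and to our knowledge the exponent $7/4$ was first shown to be necessary by Zhou [21]. The extensions to convex constraints that we know of rely on special structure, such as simple bounds [16], [19] or a cone with a known barrier [10]. For quadratic programming, Ye's interior point method [20] is almost linear in $1/\epsilon$, but its iteration bound grows with the dimension. For general convex sets, it was recently shown in [22] that $\Omega(\epsilon^{-2})$ projections may be needed to reach an $\epsilon$-stationary point, despite higher-order smoothness.

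We show that this barrier depends on how criticality is measured, and that it separates the two classes considered in [17]. Assume that $\|\nabla^2f\|\le L$ on $X$, that $\nabla^2 f$ is $\rho$-Lipschitz on $X$, and that $f(x_0)-\inf_Xf\le\delta$. We prove that the worst-case number of projections needed to bring (1.3) below $\epsilon t$ is, up to absolute constants,

$$\mathcal C\stackrel{\rm def}{=}\delta\sqrt{\frac{L}{r\,\epsilon^{3}}},\qquad\text{where}\quad r\stackrel{\rm def}{=}\min\Big\{t,\sqrt{\epsilon/\rho}\Big\} \tag{1.4}$$

(with $r=t$ if $\rho=0$), whenever

$$256\,\epsilon\le\min\{Lr,\ \delta/t\}. \tag{1.5}$$

The upper bound holds on every closed convex set, for an algorithm that knows $L$ but not $\rho$ and uses only values and gradients of $f$ at feasible points. The lower bound holds in large dimension for all deterministic algorithms, even if they also use Hessians. For fixed $L$, $\rho$, $\delta$ and small $\epsilon$, the numbers of projections are thus as follows.

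| | quadratic objective | Lipschitz Hessian ($\rho>0$) |
|---|---|---|
| measure (1.3), $t=1$ | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-7/4})$ |
| measure (1.2) | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |

The first row is our main result. It says that, for the measure of [8], arbitrary convex constraints allow the best rate known for unconstrained problems with Lipschitz Hessian. The second row is a barrier of the kind found in [22], and its lower bound is the extreme case of (1.4) in which $t$ is of order $\epsilon$. If the inexact projections of [8] and [17] replace the exact ones, our upper bound grows by a logarithmic factor.

Several ingredients are borrowed. The two sequences of our inner iteration are arranged as in the method of Auslender and Teboulle [2] for convex problems. The use of a mechanical energy comes from [11], and restarting and averaging come from [14] and [15]. The lower bound uses chain functions and a resisting oracle, as in [5], [21] and [22]. The new observation is that the iterates can be *extrapolated without leaving $X$*. Together with the symmetry of the Hessian, this controls the error made in averaging normal vectors to $X$ taken at different points.

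Section 2 states the assumptions and deals with inexact projections. Section 3 proposes an accelerated substitute for the GCP, whose properties are established in Section 4. The resulting trust region algorithm is analyzed in Section 5. Section 6 contains the lower bound and Section 7 some conclusions.

## 2 Criticality measures and inexact projections

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. The set $X$ is closed and convex, and $x_0\in X$ is given. The function $f$ is twice continuously differentiable on an open set containing $X$, and there are constants $L>0$, $\rho\ge0$ and $\delta>0$ such that, for all $x,y\in X$,

$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|,\qquad f(x_0)-f(x)\le\delta. \tag{2.1}$$

For $x\in X$, $g\in\mathbf R^n$ and $t>0$, we define

$$\alpha(x,g,t)\stackrel{\rm def}{=}\max\{\langle g,x-u\rangle\;:\;u\in X,\ \|u-x\|\le t\}.$$

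We say that $x\in X$ is *$(\epsilon,t)$-critical* if $\alpha(x,\nabla f(x),t)\le\epsilon t$. The choice $t=1$ corresponds to [8] and [17], and other radii are used in [7]. If $X=\mathbf R^n$, the condition reads $\|\nabla f(x)\|\le\epsilon$ for every $t$.

**Lemma 1** *Let $x\in X$ and $t>0$.*

1. *For all $u\in X$, $\ \langle g,x-u\rangle\le\max\{1,\|u-x\|/t\}\,\alpha(x,g,t)$. In particular, $\alpha(x,g,t)/t$ is nonincreasing in $t$.*
2. *For all $g$ and $g'$, $\ |\alpha(x,g,t)-\alpha(x,g',t)|\le t\|g-g'\|$.*
3. *If $h(x)\le\epsilon$, then $x'=P_X(x-\nabla f(x))$ is $((1+L)\epsilon,t)$-critical.*

**Proof.** If $\|u-x\|>t$, the point of $[x,u]$ at distance $t$ from $x$ is feasible, which gives the first item. The second follows from the Cauchy–Schwarz inequality. For the third, the characterization of the projection gives, for $u\in X$,

$$\langle\nabla f(x),x'-u\rangle\le\langle x-x',x'-u\rangle\le\epsilon\|x'-u\|,$$

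and we have $\|\nabla f(x')-\nabla f(x)\|\le L\epsilon$. □

Criticality thus becomes more demanding as $t$ decreases, and a bound on $h$ controls all radii at once.

We call $z\in X$ an *$\eta$-projection* of $w$ if

$$\|z-w\|^2\le\|P_X(w)-w\|^2+\eta^2. \tag{2.2}$$

The exact projection always qualifies.

**Lemma 2** *If $z$ is an $\eta$-projection of $w$, then $\langle w-z,u-z\rangle\le\eta\,(\eta+\|u-z\|)$ for all $u\in X$.*

**Proof.** Let $\hat z=P_X(w)$. Then (2.2) reads $\|z-\hat z\|^2+2\langle w-\hat z,\hat z-z\rangle\le\eta^2$, and both terms on the left are non-negative. It remains to write

$$\langle w-z,u-z\rangle=\langle w-\hat z,u-\hat z\rangle+\langle w-\hat z,\hat z-z\rangle+\langle\hat z-z,u-z\rangle,$$

where the first term is non-positive. □

The algorithms of [8] and [17] do not have access to $P_X$. Given $z\in X$, a vector $g$ and a radius $\tau>0$, they only compute a step $s$ such that

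$$z+s\in X,\qquad\|s\|\le\tau,\qquad\langle g,s\rangle\le-\mu\,\alpha(z,g,\tau), \tag{2.3}$$

for some fixed $\mu\in(0,1]$. We call such a step, taken here in the Euclidean norm, an *inexact projection*. An Armijo-type rule on the radius turns these steps into an $\eta$-projection of $w$, starting from any $z\in X$.

**Projection Algorithm**

**Step 0 : initialization.** Set $\tau=\tau_0\stackrel{\rm def}{=}\|z-w\|$. If $\tau=0$, STOP.

**Step 1 : compute a candidate step.** Compute $s$ satisfying (2.3) with $g=z-w$.

**Step 2 : check the decrease.** If $\langle g,s\rangle\le-\tau^2$, replace $z$ by $z+s$ and go to Step 1.

**Step 3 : backtrack.** If $\tau\le\mu\eta/2$, STOP. Else, halve $\tau$ and go to Step 1.

**Lemma 3** *The Projection Algorithm stops with an $\eta$-projection of $w$ after at most*

$$9\mu^{-2}\Big[2+\log_2\Big(1+\frac{2\tau_0}{\mu\eta}\Big)\Big]$$

*inexact projections.*

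**Proof.** Let $\phi(z)=\frac12\|z-w\|^2$ and $\hat z=P_X(w)$. An accepted step decreases $\phi$ by at least $\tau^2/2$. If a step is rejected, then $\alpha(z,g,\tau)<\tau^2/\mu$. With $\ell=\|z-\hat z\|$, Lemma 1 then gives

$$\phi(z)-\phi(\hat z)=\langle g,z-\hat z\rangle-\frac{\ell^2}2\le\max\Big\{\frac{\tau^2}\mu,\ \frac{\ell\tau}\mu-\frac{\ell^2}2\Big\}\le\frac{\tau^2}{\mu^2}.$$

This implies (2.2) at termination. It also shows that at most $8/\mu^2$ steps are accepted with the next radius $\tau/2$. At most one step is accepted with the radius $\tau_0$, since $\phi$ is initially $\tau_0^2/2$. Finally, each radius ends with one rejected step, and the quantity in brackets bounds the number of radii. □

## 3 An accelerated substitute for the Generalized Cauchy Point

Consider a model $m$ with curvature bounded by $L$, a point $x\in X$ and a radius $\Delta$. A Cauchy step recovers a fixed fraction of the linear decrease $\alpha(x,\nabla m(x),\Delta)$ as long as this decrease is at least of order $L\Delta^2$. We wish to lower this threshold to $L\Delta^2/N^2$ by using $N$ projections, without assuming that $m$ is convex.

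The *ACP Algorithm* (for Accelerated Cauchy Point) maintains a *leading point* $z_i$ and a *trailing point* $y_i$. The leading point takes long projected gradient steps. The trailing point covers only a small fraction $\theta$ of its distance to the leading point, and so keeps room ahead of it in $X$. The algorithm depends on $x$, $m$, $\Delta$, $L$ and an integer $N\ge2$, and uses the quantities

$$\theta=\frac1{2N},\qquad\omega=L\theta^2\Delta^2,\qquad\eta=\frac{\theta\Delta}{10}. \tag{3.1}$$

**ACP Algorithm**

**Step 0 : initialization.** Set $y_0=z_0=x$, $d_0=0$ and $i=0$.

**Step 1 : move the two points.** Set

$$a_i=y_i+\frac\theta2(z_i-y_i),\qquad w_i=z_i-\frac{\nabla m(a_i)}{5L\theta},$$

compute an $\eta$-projection $z_{i+1}$ of $w_i$, and set

$$d_{i+1}=z_{i+1}-y_i,\qquad y_{i+1}=y_i+\theta d_{i+1},\qquad c_i=\tfrac12(y_i+y_{i+1}). \tag{3.2}$$

**Step 2 : check the length of the step.** If $\|d_{i+1}\|>\Delta$, set

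$$x^+=y_i+\min\Big\{\theta,\frac{\Delta}{2\|d_{i+1}\|}\Big\}\,d_{i+1}$$

and STOP.

**Step 3 : check the decrease of the model.** If $m(y_{i+1})\le m(x)-\frac34\omega$, set $x^+=y_{i+1}$ and STOP.

**Step 4 : continue or average.** Increment $i$ by one. If $i<N$, go to Step 1. Else, set

$$x^+=\frac1N\sum_{j=0}^{N-1}c_j$$

and STOP.

The points $y_i$, $a_i$, $c_i$ and $x^+$ are convex combinations of the $z_j$ and are therefore feasible. From (3.2),

$$z_i-y_i=(1-\theta)d_i. \tag{3.3}$$

When iteration $i$ begins, we have $\|d_j\|\le\Delta$ for all $j\le i$, so that $y_i$ and $a_i$ are within $\Delta/2$ of $x$. It follows that $\|x^+-x\|\le\Delta$ for each of the three exits.

## 4 Properties of the ACP Algorithm

We assume in this section that $m$ is close to a quadratic on the trust region. More precisely, there is a quadratic function $q$, whose Hessian $H$ satisfies $\|H\|\le L$, such that $q(x)=m(x)$ and

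$$\|\nabla m(y)-\nabla q(y)\|\le\frac{\omega}{4\Delta}\qquad\text{for all }y\in X\text{ with }\|y-x\|\le\Delta. \tag{4.1}$$

Then $|m(y)-q(y)|\le\omega/4$ for the same points $y$. The function $q$ may be indefinite, and the algorithm does not need to know it. We write

$$\gamma_i=\nabla q(c_i),\qquad D_i=q(x)-q(y_i),\qquad B=5LI-\tfrac12H,\qquad|v|^2=\langle Bv,v\rangle .$$

The eigenvalues of $B$ lie in $[\frac92L,\frac{11}2L]$. Since the midpoint rule is exact for the gradient of a quadratic,

$$D_{i+1}-D_i=-\theta\langle\gamma_i,d_{i+1}\rangle. \tag{4.2}$$

The first lemma explains the choice of $a_i$: Step 1 is an implicit midpoint step in the metric $B$.

**Lemma 4** *For every iteration $i$ that is performed and every $u\in X$,*

$$\langle\gamma_i+\theta B(z_{i+1}-z_i),\,z_{i+1}-u\rangle\le\omega\Big(1+\frac{\|u-z_{i+1}\|}\Delta\Big). \tag{4.3}$$

**Proof.** We multiply the inequality of Lemma 2 by $5L\theta$. As $5L\theta\eta=\omega/(2\Delta)$ and $\eta\le\Delta$, this gives

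$$\langle\nabla m(a_i)+5L\theta(z_{i+1}-z_i),\,z_{i+1}-u\rangle\le\frac\omega2\Big(1+\frac{\|u-z_{i+1}\|}\Delta\Big).$$

By (4.1), replacing $\nabla m(a_i)$ by $\nabla q(a_i)$ adds at most $\omega\|u-z_{i+1}\|/(4\Delta)$. Finally, $c_i=a_i+\frac\theta2(z_{i+1}-z_i)$, and hence $\nabla q(a_i)=\gamma_i-\frac\theta2H(z_{i+1}-z_i)$. □

We next show that a long step forces a decrease of $q$, whatever the signs of the eigenvalues of $H$.

**Lemma 5** *For every index $i$ for which $y_i$ is defined,*

$$D_i\ge\tfrac53L\theta^2\|d_i\|^2-\tfrac23\omega. \tag{4.4}$$

**Proof.** By (3.2) and (3.3), $z_{i+1}-z_i=d_{i+1}-(1-\theta)d_i$. Therefore

$$\langle B(z_{i+1}-z_i),d_{i+1}\rangle\ge\frac{1-\theta}2\big(|d_{i+1}|^2-|d_i|^2\big)+\theta|d_{i+1}|^2 .$$

We take $u=y_i$ in (4.3), multiply by $\theta$ and use (4.2). With $s=\|d_{i+1}\|/\Delta$, we obtain

$$D_{i+1}-D_i\ge\frac{\theta^2(1-\theta)}2\big(|d_{i+1}|^2-|d_i|^2\big)+\theta\omega\big(\tfrac92s^2-s-1\big).$$

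The last term is at least $-\frac43\theta\omega$. We sum at most $N$ of these inequalities, starting from $D_0=0$ and $d_0=0$. The result follows from $N\theta=\frac12$ and from $\frac94(1-\theta)\ge\frac53$, which holds since $\theta\le\frac14$. □

The following geometric fact is the reason for projecting the leading point rather than the trailing one.

**Lemma 6** *If all $N$ iterations are performed, then $2c_i-c_j\in X$ for $0\le j\le i\le N-1$.*

**Proof.** Averaging two consecutive relations (3.2) gives $c_{l+1}=(1-\theta)c_l+\frac\theta2(z_{l+1}+z_{l+2})$. Hence $c_i=\beta c_j+(1-\beta)\bar z$ for some $\bar z\in X$, where $\beta=(1-\theta)^{i-j}\ge1-N\theta=\frac12$. Thus

$$2c_i-c_j=(2\beta-1)c_j+2(1-\beta)\bar z$$

is a convex combination of feasible points. □

We can now prove the main property of the algorithm.

**Theorem 7** *Assume that (4.1) holds. Then the point $x^+$ returned by the ACP Algorithm satisfies*

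$$m(x^+)\le m(x)-\tfrac34\omega\qquad\text{or}\qquad\alpha(x^+,\nabla q(x^+),\Delta)\le89\,\omega. \tag{4.5}$$

**Proof.** There is nothing to prove if the algorithm stops in Step 3.

Assume that it stops in Step 2. It is enough to show that $q(x)-q(x^+)\ge\omega$. If $x^+=y_{i+1}$, this follows from (4.4) and $\|d_{i+1}\|>\Delta$. Otherwise $x^+=(1-\lambda)y_i+\lambda y_{i+1}$ with $\lambda\in(0,1)$ and $\lambda\theta\|d_{i+1}\|=\Delta/2$. Using (4.4) for both $i$ and $i+1$, we get

$$\begin{aligned}q(x)-q(x^+)&\ge(1-\lambda)D_i+\lambda D_{i+1}-\tfrac12\lambda L\theta^2\|d_{i+1}\|^2\\&\ge\tfrac76\lambda L\theta^2\|d_{i+1}\|^2-\tfrac23\omega\ \ge\ \tfrac7{24}L\Delta^2-\tfrac23\omega .\end{aligned}$$

This exceeds $\omega$ because $L\Delta^2\ge16\omega$.

Assume finally that the algorithm stops in Step 4. The tests of Steps 2 and 3, together with (4.1) and (4.4), then give

$$\|d_i\|\le\Delta,\qquad\|z_i-x\|\le\tfrac32\Delta,\qquad-\tfrac23\omega\le D_i\le\omega\qquad(0\le i\le N). \tag{4.6}$$

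We have $z_{i+1}-c_i=(1-\frac\theta2)d_{i+1}$ and $2\langle B(z_{i+1}-z_i),z_{i+1}-u\rangle\ge|z_{i+1}-u|^2-|z_i-u|^2$. Hence (4.2) and (4.3) imply that, for every $u\in X$,

$$\langle\gamma_i,c_i-u\rangle\le\Big(1-\frac\theta2\Big)\frac{D_{i+1}-D_i}\theta+\frac\theta2\big(|z_i-u|^2-|z_{i+1}-u|^2\big)+\omega\Big(1+\frac{\|u-z_{i+1}\|}\Delta\Big). \tag{4.7}$$

Now fix $u\in X$ with $\|u-x^+\|\le\Delta$. Since $\nabla q$ is affine, $\nabla q(x^+)$ is the mean of the $\gamma_i$, and

$$\langle\nabla q(x^+),x^+-u\rangle=\frac1N\sum_{i}\langle\gamma_i,c_i-u\rangle+\frac1{N^2}\sum_{i,j}\langle\gamma_i,c_j-c_i\rangle, \tag{4.8}$$

where the indices run from $0$ to $N-1$. We bound the two terms in turn.

*The first term.* As $\|x^+-x\|\le\Delta/2$, we have $\|u-x\|\le\frac32\Delta$ and $\|u-z_{i+1}\|\le3\Delta$. Moreover,

$$|z_0-u|^2-|z_N-u|^2\le2\langle B(z_N-x),u-x\rangle\le25L\Delta^2 .$$

Averaging (4.7) over $i$ and using $N\theta=\frac12$, we obtain

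$$\frac1N\sum_i\langle\gamma_i,c_i-u\rangle\le2\omega+25\omega+4\omega=31\omega. \tag{4.9}$$

*The second term, for $i\ge j$.* Fix $j$ and let $u_i=2c_i-c_j$ for $j\le i\le N-1$. These points are feasible by Lemma 6, and $c_i-u_i=c_j-c_i$. By (3.3) and (4.6), both $z_i$ and $z_{i+1}$ are within $\Delta$ of $c_i$, while $\|c_i-c_{i-1}\|\le\theta\Delta$ and $\|c_i-c_j\|\le\Delta/2$. Therefore

$$\|z_i-u_i\|\le\tfrac32\Delta,\qquad\|z_{i+1}-u_i\|\le\tfrac32\Delta,\qquad\|u_i-u_{i-1}\|\le2\theta\Delta .$$

For $i>j$, it follows that

$$|z_i-u_i|^2-|z_i-u_{i-1}|^2=\langle B(u_{i-1}-u_i),2z_i-u_i-u_{i-1}\rangle\le33L\theta\Delta^2 .$$

Since $u_j=c_j$, rearranging the sum gives

$$\sum_{i=j}^{N-1}\big(|z_i-u_i|^2-|z_{i+1}-u_i|^2\big)\le|z_j-c_j|^2+33NL\theta\Delta^2\le22L\Delta^2 .$$

We now apply (4.7) with $u_i$ in place of $u$ and sum over $i$. As $D_N-D_j\le\frac53\omega$, this yields

$$\sum_{i=j}^{N-1}\langle\gamma_i,c_j-c_i\rangle\le\tfrac{10}3N\omega+22N\omega+\tfrac52N\omega\le28N\omega. \tag{4.10}$$

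*The remaining pairs.* Backward extrapolation need not be feasible, so we use instead the identity $q(c_i)-q(c_j)=\frac12\langle\gamma_i+\gamma_j,c_i-c_j\rangle$, in the form

$$\langle\gamma_j,c_i-c_j\rangle=\langle\gamma_i,c_j-c_i\rangle+2\big(q(c_i)-q(c_j)\big).$$

The value $q(c_i)$ differs from $\frac12(q(y_i)+q(y_{i+1}))$ by at most $L\theta^2\Delta^2/8=\omega/8$. Hence (4.6) gives $q(c_i)-q(c_j)\le2\omega$. Together with (4.10), we deduce that

$$\sum_{i,j}\langle\gamma_i,c_j-c_i\rangle=2\sum_{j<i}\Big[\langle\gamma_i,c_j-c_i\rangle+q(c_i)-q(c_j)\Big]\le56N^2\omega+2N^2\omega. \tag{4.11}$$

Substituting (4.9) and (4.11) in (4.8) proves the second alternative in (4.5). □

Note that the last term of (4.8) equals $-\frac1N\sum_i\langle H(c_i-x^+),c_i-x^+\rangle$. It is non-positive if $q$ is convex, but its obvious bound in the indefinite case is of order $L\Delta^2$. Lemma 6 is what gains the factor $N^2$.

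## 5 A trust region algorithm and its complexity

We now place the ACP Algorithm in a trust region method that backtracks on the radius. At iteration $k$, let $q_k$ be the second-order Taylor polynomial of $f$ at $x_k$. Two models are allowed: $m_k=f$, which uses no second derivatives, and $m_k=q_k$, which uses fewer evaluations. The method is given $x_0$, $L$, $\epsilon$ and $t$.

**Trust Region Algorithm**

**Step 0 : initialization.** Set $\Delta_0=t$ and $k=0$.

**Step 1 : compute a trial point.** Apply the ACP Algorithm with $x_k$, $m_k$, $\Delta_k$ and

$$N_k=\Big\lceil10\sqrt{L\Delta_k/\epsilon}\,\Big\rceil .$$

Let $x_k^+$ be its output, and let $\omega_k=L\Delta_k^2/(4N_k^2)$.

**Step 2 : check the decrease.** If $f(x_k^+)\le f(x_k)-\frac12\omega_k$, call the iteration *successful*, set $x_{k+1}=x_k^+$ and $\Delta_{k+1}=\Delta_k$, increment $k$ and go to Step 1.

**Step 3 : check criticality.** Let $g=\nabla f(x_k^+)$, and compute a $(t/2)$-projection $z$ of $w=x_k^+-(t/\epsilon)g$. If

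$$\psi(z)\stackrel{\rm def}{=}\langle g,x_k^+-z\rangle-\frac\epsilon{2t}\|z-x_k^+\|^2\le\frac{\epsilon t}4, \tag{5.1}$$

return $x_k^+$ and STOP.

**Step 4 : backtrack.** Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$, increment $k$ and go to Step 1.

**Lemma 8** *Assume that (2.1) and (1.5) hold. If the algorithm stops, its output is $(\epsilon,t)$-critical. Moreover, at every iteration,*

$$\Delta_k\ge\frac r{64},\qquad2\le N_k\le11\sqrt{L\Delta_k/\epsilon}-1,\qquad\frac{\epsilon\Delta_k}{500}\le\omega_k\le\frac{\epsilon\Delta_k}{400}. \tag{5.2}$$

**Proof.** Up to an additive constant, $\psi(u)$ equals $-\frac\epsilon{2t}\|u-w\|^2$. By (2.2), we thus have $\psi(u)\le\psi(z)+\epsilon t/8$ for all $u\in X$. If (5.1) holds, then

$$\alpha(x_k^+,g,t)\le\frac{\epsilon t}4+\frac{\epsilon t}8+\frac{\epsilon t}2\le\epsilon t,$$

which is the first statement. Conversely, the first item of Lemma 1 shows that (5.1) holds whenever $\alpha(x_k^+,g,t)\le\epsilon t/4$.

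We prove (5.2) by induction, noting that $\Delta_0=t\ge r$. If $\Delta_k\ge r/64$, then $L\Delta_k\ge4\epsilon$ by (1.5), and the bounds on $N_k$ and $\omega_k$ follow. It remains to show that Step 4 is not reached when $\Delta_k<r/32$. In that case, every feasible $y$ within $\Delta_k$ of $x_k$ satisfies

$$\|\nabla f(y)-\nabla q_k(y)\|\le\frac\rho2\Delta_k^2\le\frac\epsilon{2048}\le\frac{\omega_k}{4\Delta_k},$$

and hence $|f(y)-q_k(y)|\le\omega_k/4$. Theorem 7 therefore applies to either model, with $q=q_k$.

If the first alternative of (4.5) holds, the iteration is successful. If the second holds, Lemma 1 gives

$$\alpha(x_k^+,\nabla f(x_k^+),\Delta_k)\le90\,\omega_k\le\epsilon\Delta_k/4 .$$

Since $\Delta_k\le t$, the same lemma gives $\alpha(x_k^+,\nabla f(x_k^+),t)\le\epsilon t/4$. The iteration is then successful or the algorithm stops in Step 3. □

In the next statement, $\mathcal C$ and $r$ are defined by (1.4), and the constants hidden in the $O(\cdot)$ notation are absolute.

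**Theorem 9** *Assume that (2.1) and (1.5) hold. Then the Trust Region Algorithm stops with an $(\epsilon,t)$-critical point, and the following bounds hold.*

1. *It performs $O(\delta/(\epsilon r))$ iterations and computes at most $9\cdot10^4\,\mathcal C$ projections of the type (2.2).*
2. *If $m_k=f$, it evaluates $f$ and $\nabla f$ at $O(\mathcal C)$ feasible points. If $m_k=q_k$, it evaluates $f$, $\nabla f$ and $\nabla^2f$ at $O(\delta/(\epsilon r))$ feasible points and forms $O(\mathcal C)$ Hessian-vector products.*
3. *If the projections are computed by the Projection Algorithm, the total number of inexact projections (2.3) is*

$$O\Big(\frac{\mathcal C}{\mu^2}\,\log\Big(2+\frac G{\mu\epsilon}\Big)\Big),\qquad\text{where}\quad G=\|\nabla f(x_0)\|+\frac{L\delta}\epsilon .$$

**Proof.** Let $\mathcal S$ be the set of successful iterations. By (5.2), each of them decreases $f$ by at least $\epsilon\Delta_k/1000$, so that

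$$\sum_{k\in\mathcal S}\Delta_k\le\frac{1000\,\delta}\epsilon. \tag{5.3}$$

As $\Delta_k\ge r/64$, there are at most $64000\,\delta/(\epsilon r)$ such iterations. The other iterations have the distinct radii $t,t/2,t/4,\dots$, and their number is at most $7+\log_2(t/r)\le8t/r\le8\delta/(\epsilon r)$. The algorithm therefore stops after $O(\delta/(\epsilon r))$ iterations, and Lemma 8 applies to its output.

Iteration $k$ computes at most $N_k+1$ projections, and

$$N_k+1\le11\sqrt{L\Delta_k/\epsilon}\le88\,\Delta_k\sqrt{L/(\epsilon r)} .$$

By (5.3), the successful iterations use at most $88000\,\mathcal C$ projections. Summing a geometric series, the others use at most $38\sqrt{Lt/\epsilon}\le38\,\mathcal C$. This proves the first item.

The second item follows, since each projection in the ACP Algorithm comes with at most one value and one gradient of the model, and each outer iteration adds a bounded number of evaluations.

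For the third item, (5.3) shows that all points at which gradients are evaluated lie within $t+1000\delta/\epsilon$ of $x_0$. All gradients of $f$ or $m_k$ that are used thus have norm at most $G'=1001\,G$. In the ACP Algorithm, we start the Projection Algorithm from $z_i$, which gives

$$\frac{\tau_0}\eta=\frac{2\Delta_k\|\nabla m_k(a_i)\|}{\omega_k}\le\frac{1000\,G'}\epsilon .$$

In Step 3, we start it from $x_k^+$, and the corresponding ratio is at most $2G'/\epsilon$. Lemma 3 completes the proof. □

For $t=1$, we have

$$\mathcal C=\delta\sqrt L\,\max\{\epsilon^{-3/2},\ \rho^{1/4}\epsilon^{-7/4}\}.$$

With $m_k=q_k$, the algorithm thus retains the $O(\epsilon^{-3/2})$ evaluation bound of [6], while also bounding the work spent on the subproblems.

Theorem 9 also applies to the Frank–Wolfe gap, which is (1.3) when $X$ is bounded and $t$ is its diameter $R$. For a possibly indefinite quadratic and small $\zeta>0$, a gap of at most $\zeta$ is reached in $O(\delta R\sqrt L\,\zeta^{-3/2})$ projections.

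## 6 A matching lower bound

We consider deterministic algorithms that are given $x_0$ and the parameters $L,\rho,\delta,\epsilon,t$, make queries of two kinds, and finally output a point.

- An *evaluation* submits $x\in\mathbf R^n$ and receives $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$.
- A *projection query* submits $x,g\in\mathbf R^n$ and receives the entire path $\lambda\mapsto P_X(x-\lambda g)$, $\lambda\ge0$.

A whole search along the projected gradient path thus counts as one query. For the polyhedra used below, one query also provides an inexact projection (2.3), even with $\mu=1$. Indeed, if the path from $x\in X$ reaches the distance $\tau$, the point where it does so attains $\alpha(x,g,\tau)$. Otherwise the path, being piecewise affine and bounded, ends at a minimizer of $\langle g,\cdot\rangle$ over $X$.

Assume (1.5), and define

$$\bar r=\min\Big\{t,\sqrt{512\epsilon/\rho}\Big\},\qquad U=\frac t{\bar r},\qquad J=\Big\lfloor\frac\delta{64\epsilon\bar r}\Big\rfloor,$$

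with $\bar r=t$ if $\rho=0$. Let $T$ be the largest integer such that $32T^2\epsilon<L\bar r$, and let $K=JT$. Then

$$r\le\bar r\le23r,\qquad U\ge1,\qquad J\ge4,\qquad T\ge2,\qquad T^2\ge\frac{L\bar r}{128\epsilon}. \tag{6.1}$$

We also need a function $\varphi$ of one variable.

- If $\bar r=t$, we take $\varphi=0$.
- If $\bar r<t$ and $\rho t\le2L$, we take $\varphi(v)=v^3/3$.
- Otherwise, we take the twice continuously differentiable function that equals $v^3/3$ for $v\le2$ and is quadratic for $v\ge2$.

In the last two cases, $\varphi''$ is $2$-Lipschitz and (6.1) gives $T^2\ge4L/(\rho\bar r)$. In the second case, this implies $T^2\ge2U$. It follows that, in all three cases,

$$\varphi(0)=\varphi'(0)=\varphi''(0)=0,\qquad\varphi'\le\tfrac14\ \text{ on }[0,\tfrac12], \tag{6.2}$$

$$\varphi(v)-v^2\ge-\tfrac43\quad\text{and}\quad|\varphi''(v)-2|\le T^2\qquad\text{for }v\in[0,U]. \tag{6.3}$$

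Let $\mathbf R^n=E_1\oplus E_2\oplus E_3$ be a fixed orthogonal decomposition, and write $x^{(1)}$ and $x^{(3)}$ for the components of $x$ in $E_1$ and $E_3$. Take orthonormal families $\{e_\ell\}_{\ell=1}^{K+1}$ in $E_1$, $\{e'_\ell\}_{\ell=1}^{K+1}$ in $E_2$ and $\{e''_j\}_{j=1}^J$ in $E_3$. We define $b_0=e'_1+e_1$ and, for $1\le\ell\le K$,

$$b_\ell=(e'_\ell-e_\ell)+(e'_{\ell+1}+e_{\ell+1})+\begin{cases}\sqrt T\,e''_j&\text{if }\ell=jT,\\0&\text{if }T\text{ does not divide }\ell.\end{cases}$$

These vectors are mutually orthogonal. With $\sigma=\bar r/(2\sqrt T)$, the problem is given by

$$X=\Big\{\sigma\sum_{\ell=0}^K\xi_\ell b_\ell\;:\;\xi_0=1,\quad0\le\xi_{jT}\le U\ \ (1\le j\le J)\Big\},\qquad x_0=\sigma\sum_{\ell=0}^{T-1}\Big(1-\frac\ell T\Big)b_\ell,$$

$$f(x)=L\Big[\frac12\|x^{(1)}\|^2-\frac{\|x^{(3)}\|^2}{T^2}+\frac{\sigma^2}T\sum_{j=1}^J\varphi\Big(\frac{\langle e''_j,x\rangle}{\sigma\sqrt T}\Big)\Big]. \tag{6.4}$$

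For $x\in X$, we write $v_j=\xi_{jT}$ and $\xi_{K+1}=0$. Then

$$f(x)=L\sigma^2\Big[\frac12\sum_{\ell=1}^{K+1}(\xi_{\ell-1}-\xi_\ell)^2+\frac1T\sum_{j=1}^J\big(\varphi(v_j)-v_j^2\big)\Big]. \tag{6.5}$$

This is a chain of $J$ nonconvex nodes $v_j$, joined by strings of $T$ links each.

**Lemma 10** *This problem satisfies (2.1), and no point of $X$ with $v_{J-1}=0$ is $(\epsilon,t)$-critical.*

**Proof.** On $X$, the eigenvalues of $\nabla^2f/L$ are among $1$, $0$, $-2/T^2$ and $(\varphi''(v_j)-2)/T^2$. Hence $\|\nabla^2f\|\le L$ by (6.3). If $\varphi\ne0$, the Hessian is Lipschitz continuous with constant $2L/(\sigma T^{5/2})=4L/(T^2\bar r)\le\rho$. Moreover, (6.1), (6.3) and (6.5) give, for $x\in X$,

$$f(x_0)-f(x)\le\frac{L\sigma^2}T\Big(\frac12+\frac{4J}3\Big)\le\frac{JL\bar r^2}{2T^2}\le64J\epsilon\bar r\le\delta .$$

Now let $x\in X$ satisfy $v_{J-1}=0$. Since $v_0=1$, there is a first index $j$ such that $v_j<\frac12$, and $1\le j\le J-1$. Define

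$$p=\sigma\sum_\ell\pi_\ell b_\ell,\qquad\text{where}\quad\pi_\ell=\max\Big\{0,\,1-\frac{|\ell-jT|}T\Big\}.$$

As $\sum_\ell\pi_\ell^2\le\sum_\ell\pi_\ell=T$, we have $\|p\|^2\le5T\sigma^2$. The point $x+\frac U2p$ is feasible, because $v_j$ is the only constrained coordinate that changes and $v_j+U/2\le U$. Its distance to $x$ is at most $\sqrt5\,t/4\le t$.

When (6.5) is differentiated along $p$, the terms of the two strings adjacent to $v_j$ telescope. Using (6.2), $v_{j-1}\ge\frac12$ and $v_{j+1}\ge0$, we obtain

$$\langle\nabla f(x),p\rangle=\frac{L\sigma^2}T\big[(2v_j-v_{j-1}-v_{j+1})+\varphi'(v_j)-2v_j\big]\le-\frac{L\sigma^2}{4T}.$$

Consequently,

$$\alpha(x,\nabla f(x),t)\ge\frac{L\sigma^2U}{8T}=\frac{L\bar r\,t}{32T^2}>\epsilon t. \qquad\square$$

**Theorem 11** *Assume that (1.5) holds, and let $Q$ be any positive integer. Then there is a dimension $n$ with the following property. For every deterministic algorithm that makes at most $Q$ evaluations and fewer than $\mathcal C/14000$ projection queries, there is a problem in $\mathbf R^n$, satisfying (2.1) with $X$ a polyhedron, on which the output is not $(\epsilon,t)$-critical.*

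*If $\rho t\le2L$, the objective of this problem is a polynomial of degree at most three. If $\rho=0$, it is a quadratic that does not depend on the algorithm.*

**Proof.** By (6.1),

$$(J-2)T\ge\frac\delta{256\epsilon\bar r}\sqrt{\frac{L\bar r}{128\epsilon}}\ge\frac{\mathcal C}{14000}.$$

The algorithm therefore makes $M<(J-2)T$ projection queries. We give each of $E_1$, $E_2$ and $E_3$ the dimension $3K+Q+2$, and choose the three orthonormal families as the algorithm runs. Each new vector is taken orthogonal to all vectors submitted so far, which these dimensions allow. We start by fixing the vectors that occur in $b_0,\dots,b_{T-1}$. This determines $x_0$.

Suppose that $b_0,\dots,b_{\ell-1}$ have been fixed and that an evaluation is requested at $x$. The vectors $e''_j$ that are still free will be orthogonal to $x$. By (6.2), they contribute nothing to $f(x)$, $\nabla f(x)$ or $\nabla^2f(x)$. The answer is thus already determined, and no vector needs to be fixed.

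Suppose instead that a projection query $(x,g)$ is made. We then fix the remaining vectors of $b_\ell$. For $i>\ell$, the vector $b_i$ consists entirely of vectors that will be orthogonal to $x$ and $g$. Now $X$ is a product of intervals along the orthogonal directions $b_i$, and these intervals contain $0$ for $i\ge1$. Every point $P_X(x-\lambda g)$ therefore has $\xi_i=0$ for $i>\ell$. The path is thus determined by $b_0,\dots,b_\ell$.

When the algorithm stops, $b_0,\dots,b_{T+M-1}$ have been fixed. We choose the remaining vectors orthogonal to all queries and to the output. All the answers given are correct for the resulting problem. Since $(J-1)T>T+M$, the output is orthogonal to $b_{(J-1)T}$. It is thus either infeasible or such that $v_{J-1}=0$, and Lemma 10 applies. The last two statements follow from (6.4) and the choice of $\varphi$. □

Theorems 9 and 11 together establish (1.4). Because the hard objective is a cubic when $\rho t\le2L$, bounds on derivatives of order four or more cannot lower the exponent $7/4$ in this model. This differs from the unconstrained case, where a Lipschitz continuous third derivative allows the exponent $5/3$ up to a logarithmic factor [3].

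We finally recover an $\epsilon^{-2}$ barrier of the type proved in [22], here for Toint's measure.

**Corollary 12** *Fix $L$ and $\delta$. For small $\epsilon$ and in sufficiently large dimension, every deterministic algorithm needs $\Omega(\epsilon^{-2})$ projection queries in the worst case to find a feasible point with $h(x)\le\epsilon$, even if $f$ is a known quadratic.*

**Proof.** Let $\epsilon'=(1+L)\epsilon$ and $t=256\epsilon'/L$. By Lemma 1, one more projection turns such a point into an $(\epsilon',t)$-critical one. For small $\epsilon$, condition (1.5) holds with $\epsilon'$ in place of $\epsilon$ and with $\rho=0$. Theorem 11 then applies with $\mathcal C=\delta L/(16\epsilon'^2)$. □

The matching upper bound is the classical one for (1.1) with $\lambda_k=1/L$.

## 7 Conclusions

We have determined, up to absolute constants, the number of projections that a deterministic algorithm needs in large dimension to find an $(\epsilon,t)$-critical point on convex constraints, under assumptions (2.1) and (1.5). For the measure of Conn, Gould, Sartenaer and Toint, this number is of order $\epsilon^{-7/4}$ in general and $\epsilon^{-3/2}$ for quadratics. For the more demanding measure of Toint, it is of order $\epsilon^{-2}$ in both cases.

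The inexact projections studied in [8] and [17] are enough to reach the faster rates. Any fixed relative accuracy will do, at the price of a logarithmic factor.

We do not know whether this factor can be removed. Our lower bound does not cover randomized algorithms, nor the case where $t$ is the diameter of $X$. The constants have not been optimized, and we have studied neither the numerical behaviour of the ACP Algorithm nor its identification of the active set.

## References

[1] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, and T. Ma. Finding approximate local minima faster than gradient descent. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, pages 1195–1199, 2017.

[2] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16:697–725, 2006.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. In *Proceedings of the 34th International Conference on Machine Learning*, pages 654–663, 2017.

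[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 28:1751–1772, 2018.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 185:315–355, 2021.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity. *IMA Journal of Numerical Analysis*, 32:1662–1695, 2012.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM Journal on Optimization*, 30:513–541, 2020.

[8] A. R. Conn, N. I. M. Gould, A. Sartenaer, and Ph. L. Toint. Global convergence of a class of trust region algorithms for optimization using inexact projections on convex constraints. *SIAM Journal on Optimization*, 3:164–221, 1993.

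[9] A. A. Goldstein. Convex programming in Hilbert space. *Bulletin of the American Mathematical Society*, 70:709–710, 1964.

[10] C. He and Z. Lu. A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees. *SIAM Journal on Optimization*, 33:1191–1222, 2023.

[11] C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In *Proceedings of the 31st Conference on Learning Theory*, pages 1042–1085, 2018.

[12] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. Preprint arXiv:1607.00345, 2016.

[13] E. S. Levitin and B. T. Polyak. Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics*, 6:1–50, 1966.

[14] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *Journal of Machine Learning Research*, 24(157):1–37, 2023.

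[15] N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM Journal on Optimization*, 34:2093–2120, 2024.

[16] M. O'Neill and S. J. Wright. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. *IMA Journal of Numerical Analysis*, 41:84–121, 2021.

[17] A. Sartenaer. Armijo-type condition for the determination of a Generalized Cauchy Point in trust region algorithms using exact or inexact projections on convex constraints. Report 92/13, Department of Mathematics, FUNDP, Namur, Belgium, 1993.

[18] Ph. L. Toint. Global convergence of a class of trust region methods for nonconvex minimization in Hilbert space. *IMA Journal of Numerical Analysis*, 8:231–252, 1988.

[19] Y. Xie and S. J. Wright. Complexity of a projected Newton-CG method for optimization with bounds. *Mathematical Programming*, 207:107–144, 2024.

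[20] Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Mathematical Programming*, 80:195–211, 1998.

[21] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026.

[22] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. Preprint arXiv:2612.32206, 2026.
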